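\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calB}{\mathcal B}
\newcommand{\calV}{\mathcal V}
\newcommand{\sfP}{\mathsf P}
\newcommand{\sfE}{\mathsf E}
\newcommand{\lsub}{\lambda_{\mathrm{SUB}}}
\newcommand{\lblb}{\lambda_{\mathrm{BLB}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assume}[theorem]{Assumption}

\title{Subspace certification through eigenvalue crossings\\ for parameter-dependent Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace-accelerated Successive Constraint Method encloses the smallest eigenvalue of a Hermitian matrix $A(\mu)$, $\mu\in\R^P$, using $\ell$ eigenvectors and $\ell+1$ eigenvalues per parameter sample. We ask which eigenvalue crossings such data can resolve. The relevant quantity is the distance from the smallest eigenvalue to the \emph{concave envelope} of the $(\ell+1)$st, which can be positive where the spectral gap is zero. For analytic families on a convex domain, we prove that wherever this concave gap is at least $\delta>0$, the Ritz upper bound and a modified lower bound differ by at most $Ce^{-c/h}$, for every sample set of fill distance $h$. The constants depend on $\delta$ but not on the matrix size. On a polytope, a generic constant term in $A(\mu)$ makes the concave gap positive everywhere for $\ell=1$, for any $P$. Conversely, for affine families, at an interior zero of the concave gap that satisfies a coupling condition, no lower bound using only these data is better than second order in the distance to the samples.
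\end{abstract}

\noindent\textbf{Keywords.} parameter-dependent eigenvalue problem, eigenvalue crossing, Successive Constraint Method, subspace acceleration, concave envelope, exponential convergence

\section{Introduction}

Let $\lambda_1(\mu)\le\dots\le\lambda_N(\mu)$ be the eigenvalues of a large Hermitian matrix $A(\mu)$ depending on $\mu\in D\subset\R^P$. We want guaranteed lower and upper bounds for $\lambda_1(\mu)$ on all of $D$ from partial eigendecompositions at a few samples $C_J=\{\mu_1,\dots,\mu_J\}\subset D$. Our setting is as follows.

\begin{assume}[Analytic decomposition]\label{ass}
The set $D$ is compact and convex with nonempty interior, and
\[
A(\mu)=\theta_1(\mu)A_1+\dots+\theta_Q(\mu)A_Q
\]
with Hermitian $A_q\in\C^{N\times N}$ and real-valued $\theta_q$. For some $\varrho>0$, the $\theta_q$ extend holomorphically to $\{z\in\C^P:\dist(z,D)<\varrho\}$, and $A$ is scaled so that $\sum_q|\theta_q(z)|\,\|A_q\|\le1$ there.
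\end{assume}

The Successive Constraint Method (SCM) \cite{HRSP} turns the values $\lambda_1(\mu_j)$ into a lower bound by linear programming. Sirkovi\'c and Kressner \cite{SK} additionally use the $\ell$ lowest eigenvectors and the eigenvalue $\lambda_{\ell+1}$ at each sample. They prove exponential convergence of their bounds for one parameter, Chebyshev nodes and an eigenvalue that is simple throughout. They suggest that $\ell>1$ should help when the gap closes, but run their experiments with $\ell=1$. With several parameters, crossings cannot in general be removed by perturbation. This raises a question: \emph{which gap does the method need?}

Manucci, Mengi and Guglielmi \cite{MMG} refine the lower bound and prove uniform convergence of a greedy variant. A posteriori certification of degenerate eigenspaces is treated in \cite{MSZ}. The exponential rates that we know of concern approximation without certification, and they assume that the computed eigenvalues stay separated from the rest of the spectrum. Hrobat and Nakatsukasa \cite{HN} allow general sample distributions in one parameter. Srivastava \cite{Sri} and Duan, Mo and Luo \cite{DML} allow crossings inside an isolated cluster, all of whose eigenvectors are retained. In eigenvector continuation \cite{Frame}, on the other hand, ground states sampled on both sides of a crossing have been observed to suffice \cite{MK}.

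We show that no spectral gap is needed at the point where the bound is evaluated. What matters is a \emph{concave gap} $\gamma_\ell(\mu)\ge\lambda_{\ell+1}(\mu)-\lambda_1(\mu)$. For affine $A$, it is the height of the concave envelope of $\lambda_{\ell+1}$ above $\lambda_1$. The reason is that samples \emph{around} a crossing can exclude a further, unseen eigenvalue, even though a sample \emph{at} the crossing cannot. Let
\[
h=\max_{\nu\in D}\dist(\nu,C_J)
\]
be the fill distance of the samples. Under Assumption~\ref{ass}, we prove the following.
\begin{enumerate}
\item Where $\gamma_\ell(\mu)\ge\delta>0$, computable bounds enclose $\lambda_1(\mu)$ within $Ce^{-c/h}$, with $C,c$ depending only on $D,\varrho,\ell,\delta$ (Theorem~\ref{thm:main}). The multiplicity of $\lambda_1(\mu)$ may exceed $\ell$. The lower bound is a modification of those in \cite{SK,MMG} that uses the same data.
\item If $D$ is a polytope and $\theta_1\equiv1$, then $\min_D\gamma_1>0$ for almost every $A_1$ (Theorem~\ref{thm:generic}). One eigenvector per sample then handles all the crossings that occur, for any $P$.
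\item If $A$ is affine, $\gamma_\ell$ vanishes at an interior point, and the lowest eigenspace there is coupled to its complement, then every lower bound based on these data has an error at least quadratic in the distance to the samples (Theorem~\ref{thm:limit}).
\end{enumerate}
All results assume exact eigenpairs. We fix $\ell\ge1$, put $R=(P+1)\ell$, and suppose $N>R$. For a Hermitian matrix $M$, $\lambda_k(M)$ denotes its $k$th smallest eigenvalue, and we write $M-z$ for $M-zI$.

Section~\ref{sec:gap} introduces the concave gap and proves the second and third results. Section~\ref{sec:subspace} constructs the bounds and proves the first. Section~\ref{sec:examples} works out examples, and the appendix contains an analytic continuation argument.

\section{The concave gap}\label{sec:gap}

\subsection{Definition and local characterization}

Write $\theta=[\theta_1,\dots,\theta_Q]^T$. The bounding box
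\[
\calB=[\lambda_{\min}(A_1),\lambda_{\max}(A_1)]\times\dots\times[\lambda_{\min}(A_Q),\lambda_{\max}(A_Q)]
\]
contains the vector $(u^*A_qu)_q$ for every unit vector $u$. Fix $\kappa\in[0,\varrho^{-2}]$ such that
\begin{equation}\label{eq:concave}
\mu\mapsto\theta(\mu)^Ty-\kappa|\mu|^2\quad\text{is concave on $D$ for every }y\in\calB.
\end{equation}
By Cauchy's estimate, $\kappa=\varrho^{-2}$ always works. For affine $\theta$ we take $\kappa=0$. It follows that $A(\mu)-\kappa|\mu|^2$ is concave in the Loewner order $\preceq$. The \emph{concave gap} is
\begin{equation}\label{eq:gap}
\gamma_\ell(\mu)=\max\ \sum_{i=0}^Pw_i\big(\lambda_{\ell+1}(\nu_i)-\kappa|\nu_i-\mu|^2\big)-\lambda_1(\mu),
\end{equation}
where the maximum is over all convex combinations $\mu=\sum_iw_i\nu_i$ of points $\nu_i\in D$. By Carath\'eodory's theorem \cite[\S17]{Roc}, the function $\gamma_\ell+\lambda_1-\kappa|\cdot|^2$ is the concave envelope of $\lambda_{\ell+1}-\kappa|\cdot|^2$. Clearly $\gamma_\ell\ge\lambda_{\ell+1}-\lambda_1$ and $\gamma_\ell\ge\gamma_1\ge0$.

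Although \eqref{eq:gap} is global, its positivity is decided by first derivatives and does not depend on $\kappa$. Let $\partial_XA$ be the derivative of $A$ at $\mu$ in direction $X$. Let the columns of $E\in\C^{N\times m}$ be an orthonormal basis of the eigenspace of $\lambda_1(\mu)$.

\begin{lemma}\label{lem:local}
Let $\mu$ lie in the relative interior of a face $F$ of $D$, where $F=D$ is allowed. Then $\gamma_\ell(\mu)=0$ if and only if $m>\ell$ and there is $g\in\R^P$ with
\begin{equation}\label{eq:local}
\lambda_{\ell+1}(E^*\partial_XA\,E)\le g^TX\quad\text{for all $X$ parallel to $F$}.
\end{equation}
\end{lemma}
\begin{proof}
Convex combinations representing $\mu$ involve only points of $F$, and the concave envelope has a supergradient along $F$ at $\mu$. Hence $\gamma_\ell(\mu)=0$ if and only if, for some $g$,
\begin{equation}\label{eq:support}
\lambda_{\ell+1}(\nu)-\kappa|\nu-\mu|^2\le\lambda_1(\mu)+g^T(\nu-\mu)\quad\text{for all }\nu\in F.
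\end{equation}
Setting $\nu=\mu$ in \eqref{eq:support} gives $m>\ell$. First-order perturbation theory \cite{Kato} along $\nu=\mu+sX$, $s\downarrow0$, then gives \eqref{eq:local}. Conversely, concavity yields $A(\nu)-\kappa|\nu-\mu|^2\preceq A(\mu)+\partial_{\nu-\mu}A$. Compressing with $E$ and using interlacing, we obtain \eqref{eq:support} from \eqref{eq:local}.
\end{proof}

The inequalities \eqref{eq:local} are of the type that describes higher-rank numerical ranges \cite{CKZ,LS}.

\subsection{Generic positivity}

In the next statement the scaling in Assumption~\ref{ass} plays no role, and $\kappa$ is any fixed number satisfying \eqref{eq:concave}.

\begin{theorem}\label{thm:generic}
Let $D$ be a polytope and $\theta_1\equiv1$, and fix $A_2,\dots,A_Q$. The Hermitian matrices $A_1$ for which $\min_D\gamma_1>0$ form an open set whose complement has measure zero. The same holds within the class of real symmetric families.
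\end{theorem}
\begin{proof}
The matrices whose smallest eigenvalue has multiplicity exactly $m$ form a manifold with tangent space $\{Z:E^*ZE\in\R I\}$; see \cite{Arnold}. By the parametric transversality theorem \cite[Chapter 2]{GP}, for almost every $A_1$ the restriction of $A$ to the relative interior of each face $F$ is transversal to all of these manifolds. Fix such an $A_1$.

Suppose that $\gamma_1(\mu)=0$, with $\mu$ in the relative interior of $F$. Then $m\ge2$, and \eqref{eq:local} holds with $\ell=1$. Transversality provides $X_1,\dots,X_m$ parallel to $F$ and $t_j\in\R$ with
\[
E^*\partial_{X_j}A\,E=t_jI-e_je_j^T,\qquad j=1,\dots,m.
\]
For $X_0=-\sum_{j\ge1}X_j$, the corresponding matrix is $(1-\sum_jt_j)I$. Adding \eqref{eq:local} for $X_0,\dots,X_m$ gives $1\le0$, a contradiction.

Thus $\gamma_1>0$ on $D$. Concave functions on polytopes are lower semicontinuous \cite[Theorem 10.2]{Roc}, so $\gamma_1$ attains a positive minimum. Finally, adding $Z$ to $A_1$ changes $\gamma_1$ by at most $2\|Z\|$, which proves openness.
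\end{proof}

\subsection{A limitation on all lower bounds}

By \cite[Theorem 2.3]{SK}, the SCM lower bound cannot be improved from its own data. We now show that, at zeros of the concave gap, eigenvectors cannot raise the order beyond two.

\begin{theorem}\label{thm:limit}
Let $A(\nu)=A_0+\sum_{p=1}^P\nu^{(p)}A_p$ satisfy Assumption~\ref{ass}, and let $\mu$ be an interior point of $D$ with $\gamma_\ell(\mu)=0$. Suppose that for some $\chi>0$,
\begin{equation}\label{eq:coupling}
\|(I-EE^*)\partial_XA\,x\|\ge\chi|X|\,\|x\|\quad\text{for all }X\in\R^P,\ x\in\operatorname{range}E.
\end{equation}
Then for every $C_J$ there are $y_0,\dots,y_P\in\R$ such that the family $\bar A$ with coefficients $A_p\oplus y_p$ has the same bounding box as $A$ and the same $\ell+1$ lowest eigenpairs at each sample (padded by a zero), while
\[
\lambda_{\min}(\bar A(\mu))=\lambda_1(\mu)-\tfrac14\chi^2\dist(\mu,C_J\cup\{0\})^2.
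\]
\end{theorem}
\begin{proof}
Take $g$ from \eqref{eq:local} and put $a(\nu)=\lambda_1(\mu)+g^T(\nu-\mu)$. Applying \eqref{eq:local} to $\pm X$ shows that $g^TX$ lies in the numerical range of $E^*\partial_XA\,E$. Hence $g_p$ lies in the numerical range of $A_p$, and $a(\nu)$ lies in that of $A(\nu)$ for every $\nu\in\R^P$.

Let $\nu\in D\cup\{0\}$, $X=\nu-\mu$ and $M=A(\nu)-a(\nu)$, so that $\|M\|\le2$. By \eqref{eq:local}, we have $x^*Mx\le0$ on an $(\ell+1)$-dimensional subspace of $\operatorname{range}E$. For $x$ in this subspace, set
\[
v=(I-EE^*)Mx=(I-EE^*)\partial_XA\,x,\qquad u=x-v/2.
\]
The map $x\mapsto u$ is linear and injective, $\|u\|^2\le2\|x\|^2$, and
\[
u^*Mu=x^*Mx-\|v\|^2+\tfrac14v^*Mv\le-\tfrac12\|v\|^2\le-\tfrac14\chi^2|X|^2\|u\|^2.
\]
The minimax principle gives $\lambda_{\ell+1}(\nu)\le a(\nu)-\frac14\chi^2|\nu-\mu|^2$.

Let $e=\frac14\chi^2\dist(\mu,C_J\cup\{0\})^2$, and choose $y_0=a(0)-e$ and $y_p=g_p$ for $p\ge1$. The added eigenvalue is $a(\nu)-e$, which is at least $\lambda_{\ell+1}(\nu)$ at every sample and at $\nu=0$. The sampled eigenpairs are therefore unchanged, and $\lambda_{\min}(A_0)\le y_0\le\lambda_{\max}(A_0)$. At $\mu$, the added eigenvalue equals $\lambda_1(\mu)-e$.
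\end{proof}

Consider any lower bound computed from the box, the sampled eigenpairs and the products of the $A_p$ with the sampled eigenvectors. If it is valid for all matrix sizes, it has error at least $e$ at $\mu$, even when the samples are chosen adaptively. The origin acts as a sample because the box contains the value $\lambda_{\min}(A(0))$.

Knowing $N$ does not help when $N$ is large. Let $u$ be a unit vector orthogonal to the sampled eigenvectors, to their images under the $A_p$, and to an eigenvector for each extreme eigenvalue of each $A_p$. The coefficients $(I-uu^*)A_p(I-uu^*)+y_puu^*$ then produce the same data and the same added eigenvalue.

\section{Subspace bounds at crossings}\label{sec:subspace}

\subsection{Upper and lower bounds}

Let $V_j\in\C^{N\times\ell}$ contain orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $A(\mu_j)$, and let $\Lambda_j$ be the diagonal matrix of these eigenvalues. Ties may be broken arbitrarily. Let $\calV$ be the span of all columns of $V_1,\dots,V_J$. As in \cite{SK}, the upper bound $\lsub(\mu)$ is the smallest Ritz value of $A(\mu)$ on $\calV$.

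For $1\le r\le\min(R,\dim\calV)$, let $U\in\C^{N\times r}$ contain the $r$ lowest orthonormal Ritz vectors, and set
\[
\Lambda=U^*A(\mu)U,\qquad S=\big(U^*A(\mu)^2U-\Lambda^2\big)^{1/2}.
\]
Let $T_j\preceq A(\mu_j)$ be obtained from $A(\mu_j)$ by lowering all eigenvalues above $\lambda_{\ell+1}(\mu_j)$ to that value. The numbers
\[
b_j=\min_{u\perp U,\ \|u\|=1}u^*T_ju=\lambda_{\ell+1}(\mu_j)-\big\|(I-UU^*)V_j(\lambda_{\ell+1}(\mu_j)I-\Lambda_j)^{1/2}\big\|^2
\]
are the tightened constraints of \cite[Lemma 3.2]{SK}. Following \cite{MMG}, we solve the linear program
\begin{equation}\label{eq:eta}
\eta_r=\min\{\theta(\mu)^Ty:\ y\in\calB,\ \theta(\mu_j)^Ty\ge b_j,\ j=1,\dots,J\}.
\end{equation}
Our \emph{block lower bound} is
\[
\lblb(\mu)=\max_r\ \lambda_{\min}\begin{bmatrix}\Lambda&S\\S&\eta_rI\end{bmatrix}.
\]
The block comparison is in the spirit of Lehmann's bounds \cite[Chapter 10]{Par}.

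\begin{lemma}
For every $\mu\in D$, we have $\lblb(\mu)\le\lambda_1(\mu)\le\lsub(\mu)$.
\end{lemma}
\begin{proof}
The second inequality is the Rayleigh--Ritz principle. For a unit vector $u\perp U$, the point $(u^*A_qu)_q$ is feasible in \eqref{eq:eta}, so $u^*A(\mu)u\ge\eta_r$. In an orthonormal basis $[U,U_\perp]$ we thus have
\[
A(\mu)\succeq\begin{bmatrix}\Lambda&Z^*\\Z&\eta_rI\end{bmatrix},\qquad Z^*Z=S^2.
\]
This matrix and the $2r\times2r$ matrix above are both $\succ zI$ exactly when $z<\eta_r$ and $\Lambda-z-S^2/(\eta_r-z)\succ0$.
\end{proof}

\begin{remark}
Replacing $\Lambda$ by its smallest entry and $S$ by $\|S\|$ gives the formula used in \cite{SK,MMG}, which is weaker for the same $\eta_r$. Our proof uses three features together: the program \eqref{eq:eta} is solved anew, $r$ may exceed $\ell$, and $S$ is kept as a matrix. In \cite{SK} the active constraints of SCM are retained, and these may belong to samples on a crossing, where no tightening occurs. In \cite{MMG} one has $r\le\ell$, which forces $\eta_r\le\lambda_1(\mu)$ at a crossing of multiplicity greater than $\ell$. We claim no rate for those two bounds.
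\end{remark}

\subsection{Computational complexity}

With an orthonormal basis $V$ of $\calV$, the only precomputed quantities are the eigenvalues, the box, and the matrices $V^*V_j$, $V^*A_qV$ and $V^*A_qA_{q'}V$, as in \cite{SK}. Each $\mu$ requires one eigenproblem of size at most $J\ell$, at most $R$ linear programs, and at most $R(J+2)$ eigenproblems of size at most $2R$. For an affine family with $Q=P+1$ and $\ell=1$, we have $R=Q$. This is the largest value of $r$ tried in the experiments of \cite{SK}.

\subsection{A priori convergence}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\delta\le1$. There are $C,c>0$, depending only on $D,\varrho,\ell,\delta$, such that for every sample set of fill distance $h$ and every $\mu\in D$ with $\gamma_\ell(\mu)\ge\delta$,
\[
\lsub(\mu)-\lblb(\mu)\le Ce^{-c/h}.
\]
\end{theorem}

From now on, all constants depend only on $D,\varrho,\ell,\delta$, and $C,c$ may change from line to line. The left-hand side above is bounded by an absolute constant, so we may assume that $h$ is small.

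Fix $\mu$ and a maximizer $(w_i,\nu_i)$ in \eqref{eq:gap}. Put $X_i=\nu_i-\mu$ and $M_0=A(\mu)-\lambda_1(\mu)$, so that $0\preceq M_0\preceq2I$. Define
\begin{gather*}
M_i(s)=A(\mu+sX_i)-\lambda_1(\mu)-\kappa s^2|X_i|^2,\qquad \tau_i=\lambda_{\ell+1}(M_i(1)),\\
B_i(s)=\frac{M_i(s)}s=\frac{M_0}s+H_i(s).
\end{gather*}
In what follows, $M_0$ without an argument always means the fixed matrix just defined. There are constants $L\ge1$ and $s_*\in(0,1]$ with the following properties. The maps $A$ and $\theta(\cdot)^Ty$, $y\in\calB$, are $L$-Lipschitz on $D$. We have $|\tau_i|\le L$ and $\|H_i\|\le L$ on $[0,1]$. For complex $|s|\le s_*$, the function $H_i$ is holomorphic with $\|H_i\|,\|H_i'\|\le L$.

The hypothesis and concavity give
\begin{equation}\label{eq:basic}
\sum_iw_i\tau_i\ge\delta,\qquad M_0\succeq\sum_iw_iM_i(s)\quad(0<s\le1).
\end{equation}
Take $s=1$ and restrict to the orthogonal complement of the $\ell$ lowest eigenvectors of all the $M_i(1)$. This shows that
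\begin{equation}\label{eq:count}
M_0\text{ has at most $R$ eigenvalues below }\delta.
\end{equation}
Since $M_i(s)$ is concave and equals $M_0\succeq0$ at $s=0$, the matrix $B_i(s)$ is nonincreasing on $(0,1]$. In particular,
\begin{equation}\label{eq:ray}
B_i(s)\succeq-LI,\qquad\lambda_{\ell+1}(B_i(s))\ge\tau_i\quad(0<s\le1).
\end{equation}

We next select a group of low eigenvalues along each ray, omitting the index $i$. Set
\[
\sigma=\frac{\delta}{2\ell+2},\qquad t_k=\tau-\frac\delta2+(k-1)\sigma\quad(k=1,\dots,\ell+1),
\]
so that $t_{\ell+1}<\tau$. Let $k(s)$ be the largest $k\le\ell$ with $\lambda_k(B(s))\le t_k$, or $0$ if there is none. Let $\Pi(s)$ be the spectral projector for the $k(s)$ smallest eigenvalues of $B(s)$. The function $k(s)$ is nondecreasing. With $k=k(s)$, the selected eigenvalues lie in $[-L,t_k]$ and all others exceed $t_{k+1}$.

It follows that $B_i(s)\succeq(\tau_i-\delta/2)I-2L\Pi_i(s)$. Together with \eqref{eq:basic}, this gives
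\begin{equation}\label{eq:frame}
\frac{M_0}s+2L\sum_iw_i\Pi_i(s)\succeq\frac\delta2I,\qquad\|M_0\Pi_i(s)\|\le2Ls.
\end{equation}
The selected eigenvectors are almost contained in $\calV$, even when $s$ is exponentially smaller than the distance between samples.

\begin{lemma}\label{lem:prop}
There are constants $s_0\in(0,\frac12]$ and $n_0\ge0$ such that every unit vector $f\perp\calV$ satisfies
\[
\|\Pi_i(s)f\|\le Cs^{-n_0}e^{-c/h}\qquad(0<s\le s_0,\ i=0,\dots,P).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

This implies that the resolvent is bounded on $\calV^\perp$ at a point exponentially close to $\lambda_1(\mu)$.

\begin{lemma}\label{lem:res}
There are a constant $K\ge1$ and a number $\varepsilon$ of the form $Ce^{-c/h}$ such that, for small $h$, the matrix $G=(M_0+\varepsilon)^{-1}$ satisfies $\|Gf\|\le K\|f\|$ for all $f\perp\calV$.
\end{lemma}
\begin{proof}
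Let $\|f\|=1$. With the constants of Lemma~\ref{lem:prop}, put $\varepsilon=(Ce^{-c/h})^{1/(n_0+1)}$. Then $\|\Pi_i(s)f\|\le\varepsilon$ for $\varepsilon\le s\le s_0$. We may assume $\varepsilon\le\delta s_0/8$.

Let $0=\zeta_1\le\zeta_2\le\cdots$ be the eigenvalues of $M_0$. Let $\sfE_k$ project onto the first $k$ vectors of a corresponding orthonormal eigenbasis, and put $a_k=\|G(I-\sfE_k)f\|$. If $n$ is the number of eigenvalues not exceeding $\delta s_0/8$, then $n\le R$ by \eqref{eq:count}, and $a_n\le8/(\delta s_0)$.

For $1\le k\le n$, choose $s=4(\zeta_k+\varepsilon)/\delta\in[\varepsilon,s_0]$. Testing the first inequality in \eqref{eq:frame} with $\sfE_kf$ gives
\[
\tfrac\delta4\|\sfE_kf\|^2\le2L\max_i\|\Pi_i(s)\sfE_kf\|^2.
\]
The second inequality in \eqref{eq:frame} gives
\[
\|\Pi_i(s)\sfE_kf\|\le\|\Pi_i(s)f\|+\|\Pi_i(s)(M_0+\varepsilon)\|\,a_k\le s+3Lsa_k.
\]
Hence $a_{k-1}\le a_k+\|\sfE_kf\|/(\zeta_k+\varepsilon)\le C(1+a_k)$. After at most $R$ steps we obtain a constant bound for $a_0=\|Gf\|$.
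\end{proof}

The linear program recovers a fixed fraction of a gap between Ritz values.

\begin{lemma}\label{lem:eta}
There are $c_1,c_2>0$ with the following property. If $0<g\le\delta$, $h\le c_2g$, and exactly $r\ge1$ Ritz values lie below $\lambda_1(\mu)+g$, then $r\le R$ and $\eta_r\ge\lambda_1(\mu)+c_1g$.
\end{lemma}
\begin{proof}
The bound $r\le R$ follows from \eqref{eq:count} and interlacing. Let $h\le s\le1$. For a given $i$, let $\nu=\mu+sX_i$, and let $\mu_j$ be a sample within distance $h$ of $\nu$. By \eqref{eq:ray},
\[
t:=\lambda_1(\mu)+s\tau_i+\kappa|\nu-\mu|^2-Lh\le\lambda_{\ell+1}(\mu_j).
\]
Thus $T_j\succeq t-Y$, where $Y$ is the positive part of $t-A(\mu_j)$, and $\operatorname{range}Y\subset\calV$. We have $\|A(\mu_j)-A(\mu)\|\le Cs$ and $t\le\lambda_1(\mu)+Cs$. Therefore $\|Y\|\le Cs$, and every unit vector $v\in\operatorname{range}Y$ satisfies
\[
g\,\|(I-UU^*)v\|^2\le v^*M_0v\le Cs.
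\]
The first of these inequalities uses $v\in\calV$. It follows that $u^*Yu\le C_2s^2/g$ for unit vectors $u\perp U$, with a constant $C_2\ge1$. Hence $b_j\ge t-C_2s^2/g$.

Every feasible point $y$ of \eqref{eq:eta} consequently satisfies
\[
\theta(\nu)^Ty-\kappa|\nu-\mu|^2\ge\lambda_1(\mu)+s\tau_i-2Lh-C_2s^2/g.
\]
Averaging over $i$ and using \eqref{eq:concave}, we obtain
\[
\theta(\mu)^Ty\ge\lambda_1(\mu)+s\delta-2Lh-C_2s^2/g.
\]
Choose $s=\delta g/(2C_2)$. For $h\le\delta s/(8L)$, the right-hand side is at least $\lambda_1(\mu)+\delta s/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K,\varepsilon,G$ from Lemma~\ref{lem:res}. Let $x$ be a unit vector with $M_0x=0$. Since $x=\varepsilon Gx$, its component $x_\perp$ in $\calV^\perp$ has norm at most $K\varepsilon$. For small $h$, the Rayleigh quotient of $x-x_\perp$ gives
\begin{equation}\label{eq:upper}
\lsub(\mu)-\lambda_1(\mu)\le4K^2\varepsilon^2\le\varepsilon.
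\end{equation}

We next bound the residuals. For $u\in\calV$, write $(M_0+\varepsilon)u=p+q$ with $p\in\calV$ and $q\perp\calV$. Then $0=q^*u=q^*Gp+q^*Gq$, and $G\succeq\frac13I$. Hence
\[
\tfrac13\|q\|^2\le q^*Gq\le K\|q\|\,\|p\|.
\]
Put $z=\lambda_1(\mu)-\varepsilon$. For $u=U\xi$, we have $\|p\|=\|(\Lambda-z)\xi\|$ and $\|q\|=\|S\xi\|$. Thus, for every $r$,
\begin{equation}\label{eq:residual}
S^2\preceq9K^2(\Lambda-z)^2.
\end{equation}

Let $\omega=\min\{\frac12,c_1/(18K^2)\}$, and take $h$ so small that $\varepsilon<\delta\omega^R$ and $h\le c_2\delta\omega^R$. At most $R$ Ritz values of $M_0$ lie below $\delta$, and by \eqref{eq:upper} one of them lies below $\delta\omega^R$. Among the $R$ intervals $[\omega g,g)$ with $g=\delta,\delta\omega,\dots,\delta\omega^{R-1}$, at least one therefore contains no Ritz value. Fix this $g$, and let $r$ be the number of Ritz values of $M_0$ below $g$.

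Then $0\prec\Lambda-z\preceq2\omega gI$, and Lemma~\ref{lem:eta} gives $\eta_r-z\ge c_1g$. By \eqref{eq:residual},
\[
S^2\preceq18K^2\omega g\,(\Lambda-z)\preceq(\eta_r-z)(\Lambda-z).
\]
The Schur complement criterion yields $\lblb(\mu)\ge z$. With \eqref{eq:upper}, the two bounds differ by at most $2\varepsilon$.
\end{proof}

\begin{corollary}
Let Assumption~\ref{ass} hold and suppose that $\gamma_1\ge\delta>0$ on $D$. With $\ell=1$ and samples of fill distance $h\le C_0J^{-1/P}$,
\[
\sup_{\mu\in D}\big(\lsub(\mu)-\lblb(\mu)\big)\le C\exp(-cJ^{1/P}),
\]
where $C,c$ depend only on $D,\varrho,\delta,C_0$. In the setting of Theorem~\ref{thm:generic}, such a $\delta$ exists for almost every $A_1$, after scaling.
\end{corollary}

Accuracy $\epsilon$ is thus certified by $O(\log^P(1/\epsilon))$ solves on a grid, each returning one eigenvector and two eigenvalues. Further samples, such as greedy ones, can be added without affecting the estimate.

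\section{Examples}\label{sec:examples}

In the first three examples, $\mu$ is an interior point of $D$ and we apply Lemma~\ref{lem:local}.

\begin{example}[Double eigenvalues]
Let $m=2$. Adding \eqref{eq:local} for $X$ and $-X$ shows that $\gamma_1(\mu)=0$ exactly when every $E^*\partial_XA\,E$ is a multiple of the identity. Every double eigenvalue that splits to first order in some direction, including a conical intersection, is therefore covered by Theorem~\ref{thm:main} with $\ell=1$.
\end{example}

\begin{example}[Decoupled branches]\label{ex:radon}
Let $E^*\partial_XA\,E=\operatorname{diag}(g_1^TX,\dots,g_m^TX)$ with $m\ge2$. For $\ell=1$, condition \eqref{eq:local} says that $g$ lies in the convex hull of every $m-1$ of the gradients $g_j$. If the gradients are affinely dependent, a Radon point has this property. Otherwise no point has it. Thus $\gamma_1(\mu)>0$ exactly when the gradients are affinely independent. Up to $P+1$ branches can meet at no loss of exponential convergence, and by \eqref{eq:count} no larger multiplicity is compatible with $\gamma_1(\mu)>0$.
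\end{example}

\begin{example}[Spin multiplets]
Let $P=3$, and suppose that $E^*\partial_XA\,E$ has the eigenvalues $k|X|$, $k=-j,-j+1,\dots,j$, as for a spin $j$ in a magnetic field. Then $\gamma_\ell(\mu)>0$ exactly when $\ell>j$. About half of the $2j+1$ crossing eigenvectors have to be computed at each sample.
\end{example}

\begin{example}[An algebraic barrier]
Let $P\ge3$, $D=[-1,1]^P$, and
\[
A(\mu)=\operatorname{diag}(\pm\mu^{(1)}\pm\mu^{(2)})\otimes I_{P+1}+I_4\otimes\begin{bmatrix}0&\mu^T\\\mu&I_P\end{bmatrix},
\]
suitably scaled, where the diagonal matrix contains all four sign choices. The smallest eigenvalue $(1-\sqrt{1+4|\mu|^2})/2$ of the last matrix is simple and has a negative definite Hessian. Its eigenvector therefore has a nonzero derivative in every direction, and \eqref{eq:coupling} holds with a uniform $\chi$. By Example~\ref{ex:radon}, $\gamma_1$ vanishes at the interior points with $\mu^{(1)}=\mu^{(2)}=0$. For any $J$ samples, one of these points has distance at least $cJ^{-1/(P-2)}$ from $C_J\cup\{0\}$. With $\ell=1$, every lower bound of the kind described after Theorem~\ref{thm:limit} thus has maximal error at least $cJ^{-2/(P-2)}$. This holds whatever the sampling strategy.
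\end{example}

\section{Conclusions}

A positive concave gap suffices for exponentially convergent certification on arbitrary dense sample sets. At interior points of affine families satisfying \eqref{eq:coupling}, it is also necessary for this. Generic crossings on a polytope have positive concave gap with one eigenvector per sample, so the usual requirement to compute the entire crossing cluster can be dropped.

The constants in our proof deteriorate quickly as $P$ and $\ell$ grow or $\delta$ decreases, and Theorem~\ref{thm:generic} gives no lower bound on $\delta$. By \eqref{eq:count}, the result does not help when many eigenvalues accumulate at the bottom of the spectrum. We have not analysed rounding errors or purely greedy sampling, and we have not tested the bound numerically.

\appendix
\section{Proof of Lemma~\ref{lem:prop}}\label{sec:app}

We need two facts about holomorphic functions. The first is a sampling inequality of a standard kind.

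\begin{lemma}\label{lem:sampling}
Let $\nu\in D$, and let $F$ be a vector-valued holomorphic function on the ball $\{z\in\C^P:|z-\nu|<\varrho_1\}$ with $\|F\|\le1$. If $F$ vanishes at all samples in this ball, then $\|F(\nu)\|\le Ce^{-c/h}$, where $C,c$ depend only on $D$ and $\varrho_1$.
\end{lemma}
\begin{proof}
We may assume that $F$ is scalar. We use \cite[Lemma 1]{MN}: there is $C_P$ such that, if a cube is divided into $k^P$ congruent subcubes with $k\ge C_P(n+1)$, and a set $Y$ contains a point of each, then $\sup_{\rm cube}|p|\le e^{C_P(n+1)}\sup_Y|p|$ for all polynomials $p$ of degree at most $n$.

By convexity, for $t\le\diam D$ the set $D\cap\{|z-\nu|\le t\}$ contains a cube of side $\vartheta t$, with $\vartheta>0$ depending only on $D$. Each subcube of side greater than $2h$ contains a sample. Combine the quoted result with Chebyshev's growth bound on the line through $\nu$ and the centre of the cube. For $n+1\le ct/h$, this gives
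\[
|p(\nu)|\le C_1^{n+1}\max\{|p(\mu_j)|:|\mu_j-\nu|\le t\},
\]
with $c$ and $C_1\ge1$ depending only on $D$. Take $t=\min\{\diam D,\varrho_1/(2C_1)\}$, and let $p$ be the Taylor polynomial of $F$ at $\nu$. By Cauchy's estimate, the maximum is at most $2(2C_1)^{-n-1}$. Hence $|F(\nu)|\le2^{-n}$, and we choose $n$ as large as allowed.
\end{proof}

The second fact carries smallness across an annulus, with an exponent independent of the ratio of its radii.

\begin{lemma}\label{lem:annulus}
Let $0<a\le b$. Let $p(s,\cdot)$ be a monic polynomial of degree $d$ with coefficients holomorphic in $|s|<2b$, all of whose roots have modulus at most $1$. Let $\varphi$ be holomorphic in $a/2<|s|<2b$ with $p(s,\varphi(s))=0$. If $|\varphi|\le\epsilon\le1$ on $|s|=b$, then $|\varphi|\le\epsilon^{c_0/d}$ for $a\le|s|\le b$, with an absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
We may assume $\epsilon>0$. Replace $p$ by an irreducible monic factor that has $\varphi$ as a root. Its Riemann surface \cite[\S8]{For} is a branched covering $\pi:\mathcal X\to\{|s|<2b\}$ with at most $d$ sheets, carrying a holomorphic function $\Phi$ with $|\Phi|\le1$. The root $\varphi$ defines a holomorphic section $\iota$ over the annulus, with $\varphi=\Phi\circ\iota$. This section is an open embedding, so $\iota(\{|s|=b\})$ is a component of the boundary of $\mathcal X_b=\pi^{-1}(\{|s|<b\})$.

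That boundary is piecewise analytic. Let $\psi$ be harmonic on $\mathcal X_b$ with boundary values $1$ on this component and $0$ elsewhere. Since $\log|\Phi|$ is subharmonic, $\log|\Phi|\le\psi\log\epsilon$. It remains to show that $\psi\circ\iota\ge c_0/d$.

The sum of $\psi$ over the fibre of $s$, counted with multiplicity, is harmonic in $|s|<b$ and equals $1$ on $|s|=b$. It therefore equals $1$ everywhere. For $a\le t\le b/2$, let $m_t=\max_{|s|=t}\psi(\iota(s))$. The maximum principle gives $\psi\le m_t$ on $\mathcal X_b\setminus\iota(\{t\le|s|\le b\})$. Summing over a fibre with $|s|=t$ yields $dm_t\ge1$. Harnack's inequality in $t/2<|s|<2t$ now gives $\psi\circ\iota\ge c_0/d$ on the whole circle $|s|=t$.

For $\max(a,b/2)\le|s|\le b$, the minimum principle in $a/2<|s|<b$ gives
\[
\psi(\iota(s))\ge\frac{\log(2|s|/a)}{\log(2b/a)}\ge\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
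We omit the index $i$. In Step~3 we choose a large constant $\Theta>1$ and then a small constant $s_0<\min\{s_*/2,\delta/\Theta\}$. Put
\[
W(s)=\sup_{s\le s'\le2s_0}\|\Pi(s')f\|\le1.
\]
The letter $\alpha$ denotes varying constants in $(0,1]$. We use the two-constants theorem \cite[\S4.3]{Ran} in the following form. A holomorphic vector function bounded by $C$ on a disc or annulus, and by $\epsilon\le1$ on a segment inside it, is bounded by $C\epsilon^\alpha$ on a given compact subset. The constants are invariant under scaling of the configuration.

Let $s_1\le s_0$ and $k=k(s_1)\ge1$. Let $\Gamma_k$ be the circle with diameter $[-L-\sigma/2,\,t_k+\sigma/2]$. Then
\begin{equation}\label{eq:contour}
\|(B(s_1)-z)^{-1}\|\le2/\sigma\qquad(z\in\Gamma_k).
\end{equation}
Write $\sfP_k(s)$ for the Riesz projector of $B(s)$ belonging to $\Gamma_k$. Suppose that $\Gamma_k$ avoids the spectrum for all $s$ in a real interval in $(0,1]$ around $s_1$. On this interval, $\sfP_k(s)$ is the orthogonal projector for the $k$ smallest eigenvalues. Monotonicity of $k(\cdot)$ then gives
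\begin{equation}\label{eq:nested}
\|\sfP_k(s)f\|\le\|\Pi(s)f\|\quad(s\ge s_1),\qquad\|\Pi(s)f\|\le\|\sfP_k(s)f\|\quad(s\le s_1).
\end{equation}
If instead $k(s_1)=0$, then $\Pi$ vanishes on $(0,s_1]$, and Steps~2 and~3 starting from $s_1$ are trivial.

\smallskip\noindent\emph{Step 1: the outer scale.}
Let $s\in[s_0,2s_0]$, $k=k(s)\ge1$ and $\nu=\mu+sX$. Then $\lambda_{k+1}(\nu)-\lambda_k(\nu)\ge\sigma s_0$. The projector for the $k$ smallest eigenvalues of $A$ thus extends to a holomorphic function, bounded by $C$, on a complex ball of radius $c$ around $\nu$. Since $k\le\ell$, it annihilates $f$ at each sample in this ball. Lemma~\ref{lem:sampling} gives
\begin{equation}\label{eq:start}
W(s_0)\le Ce^{-c/h}.
\end{equation}

\smallskip\noindent\emph{Step 2: intervals of bounded ratio.}
Let $s_1\le s_0$ and $k=k(s_1)\ge1$. We have
\[
B(s)-B(s_1)=\Big(\frac{s_1}s-1\Big)\big(B(s_1)-H(s_1)\big)+H(s)-H(s_1).
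\]
By \eqref{eq:contour}, the norm of $B(s_1)(B(s_1)-z)^{-1}$ is at most $C$ on $\Gamma_k$. Hence there is a constant $\beta\in(0,\frac12]$ such that
\[
\|(B(s)-B(s_1))(B(s_1)-z)^{-1}\|\le\tfrac12\qquad(|s-s_1|\le\beta s_1,\ z\in\Gamma_k).
\]
So $\sfP_k(s)$ is holomorphic and bounded by $C$ in this disc. The two-constants theorem and \eqref{eq:nested} give $W((1-\beta/2)s_1)\le CW(s_1)^\alpha$. Iterating a bounded number of times, we obtain
\begin{equation}\label{eq:short}
W(a)\le CW(b)^\alpha\qquad(\Theta^{-2R}b\le a\le b\le s_0).
\end{equation}

\smallskip\noindent\emph{Step 3: intervals away from the eigenvalues of $M_0$.}
Let $0<a\le b\le s_0$, and suppose that $M_0$ has no eigenvalue in $(a/\Theta,\Theta b)$. We claim that
\begin{equation}\label{eq:long}
W(a)\le Ca^{-R}W(b)^\alpha.
\end{equation}
Let $k=k(b)\ge1$, and let $\sfE$ be the spectral projector of $M_0$ for $[0,a/\Theta]$. For $a/2<|s|<2b$, the matrix $M_0/s$ has norm at most $2/\Theta$ on $\operatorname{range}\sfE$, and singular values at least $\Theta/2$ on the complement. Also, $\|H(s)-H(0)\|\le2L/\Theta$. For large $\Theta$ and $z\in\Gamma_k$, the complementary block of $B(s)-z$ therefore has an inverse of norm at most $4/\Theta$. The Schur complement on $\operatorname{range}\sfE$ equals
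\[
\sfE H(0)\sfE-z+O(1/\Theta),
\]
uniformly in $s$ and $z$. At $s=b$, its inverse is a block of $(B(b)-z)^{-1}$ and has norm at most $2/\sigma$. For $\Theta$ large enough, it follows that
\begin{equation}\label{eq:annres}
\|(B(s)-z)^{-1}\|\le C\qquad(a/2<|s|<2b,\ z\in\Gamma_k).
\end{equation}
Thus $\sfP_k(s)$ is holomorphic and bounded on this annulus. By \eqref{eq:nested} and the two-constants theorem in $b/2<|s|<2b$,
\begin{equation}\label{eq:outer}
\|\sfP_k(s)f\|\le CW(b)^\alpha\qquad(|s|=b).
\end{equation}

To move inward, we construct a polynomial equation. By \eqref{eq:count}, there is $\xi\in[\delta/(2R),\delta]$ at distance at least $\delta/(2R)$ from the spectrum of $M_0$. For small $s_0$ and all $|s|<2s_0$, the matrix $M(s)$ has a fixed number $n\le R$ of eigenvalues $z_1(s),\dots,z_n(s)$ in $|z|<\xi$, counted with algebraic multiplicity. Their Riesz projector $\sfP(s)$ is holomorphic and bounded by $C$. We also take $s_0$ so small that $s\Gamma_k$ lies in $|z|<\xi$.

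For a unit vector $x$ and each $k$-element set $\mathcal I\subset\{1,\dots,n\}$, put
\[
\Phi_{\mathcal I}(s)=x^*\prod_{j\notin\mathcal I}\big(M(s)-z_j(s)\big)\,\sfP(s)f.
\]
These numbers are bounded by $C$. The polynomial $\prod_{\mathcal I}(w-\Phi_{\mathcal I}(s))$ has degree at most $2^R$ in $w$ and is symmetric in the $z_j$. Its coefficients are therefore polynomials in the functions $\operatorname{tr}(M^\nu\sfP)$ and $x^*M^\nu\sfP f$, $\nu=0,1,\dots$, and so are holomorphic in $|s|<2s_0$.

On the annulus, let $\mathcal I$ index the eigenvalues inside $s\Gamma_k$. By the Cayley--Hamilton theorem on the range of $\sfP-\sfP_k$, the corresponding root is
\[
\varphi(s)=x^*\prod_{j\notin\mathcal I}\big(M(s)-z_j(s)\big)\,\sfP_k(s)f.
\]
It is holomorphic there, because the symmetric functions of the $z_j$, $j\notin\mathcal I$, are polynomials in the traces of $M^\nu(\sfP-\sfP_k)$. After division by a constant, Lemma~\ref{lem:annulus} and \eqref{eq:outer} give $|\varphi(s)|\le CW(b)^\alpha$ for $a\le|s|\le b$, uniformly in $x$.

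For real $s\in[a,b]$, \eqref{eq:annres} shows that the eigenvalues indexed by $\mathcal I$ have distance at least $cs$ from the others. The product in $\varphi$ is then Hermitian, with singular values at least $(cs)^R$ on $\operatorname{range}\sfP_k(s)$. Taking the supremum over $x$ yields $\|\sfP_k(s)f\|\le Cs^{-R}W(b)^\alpha$. With \eqref{eq:nested}, this proves \eqref{eq:long}.

\smallskip\noindent\emph{Step 4: combining the scales.}
Let $0<s\le s_0$. Since $\Theta s_0<\delta$, \eqref{eq:count} shows that at most $R$ of the intervals $[\zeta/\Theta,\Theta\zeta]$, with $\zeta$ an eigenvalue of $M_0$, meet $[s,s_0]$. Their union and its complement divide $[s,s_0]$ into at most $2R+1$ intervals. Estimate \eqref{eq:short} applies to each component of the union, and \eqref{eq:long} to each remaining interval. Composing these estimates gives
\[
W(s)\le Cs^{-R(R+1)}W(s_0)^\alpha,
\]
and \eqref{eq:start} completes the proof.
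\end{proof}

\end{document}
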